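# A Bayesian Eckart–Young Theorem for Mismatched Low-Rank Symmetric Matrix Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A statistician observes a rank-$r$ signal with i.i.d. factors, for example binary or sparse ones, in additive Gaussian noise, and reports the posterior mean under a prior of rank $k$. We determine the smallest asymptotic mean-square error (MSE) that any such prior can achieve. It is attained by keeping the $k$ strongest true components. It is also attained by every prior of asymptotically maximal evidence, and in particular by one hierarchical prior that knows neither the rank, the powers nor the law of the signal. For symmetric product priors whose rank is too large, we locate the threshold at which a superfluous component starts to increase the MSE, and we compute the increase exactly in a window above it. The main tools are a replica formula with a rank constraint, an entropy inequality for vector Gaussian channels, and an interpolation that separates the signal from a spin glass.

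## I. Introduction

Sparse principal component analysis [1] and community detection [2] both ask for a structured low-rank matrix hidden in noise. Any Bayesian treatment starts with a choice of rank, which is rarely known. For deterministic approximation, the Eckart–Young theorem [3] gives the cost of this choice: the best matrix of rank $k$ keeps the $k$ largest components. We ask for the best *Bayesian model* of rank $k$, and for the cost of components that the data do not contain.

When the model is correct, the limiting mutual information and minimum MSE are given by a replica formula, predicted in [4] and proved in [5], [6], [7]. For i.i.d. factors of equal power, Barbier, Ko and Rahman [8] reduced the formula to its rank-one version under regularity hypotheses.

For an incorrect model, explicit MSE formulas have mostly relied on rotational invariance [9], [10]. Niu, Liu, Fu, Fan, Deng and Huang [11] treated a wrong rank for spherical and Gaussian priors with orthogonal columns. Using spherical integrals, they split the MSE into an inference term, an overfitting term and a constant. For structured priors, spherical integrals do not apply and the mismatched posterior is a spin glass. Its free energy is described by Parisi-type variational problems; see [12], [13] for rank one and [14] for vector spins. These formulas concern one prior at a time. They do not identify the best prior, nor show whether the decomposition of [11] survives. Our contributions are the following.

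- We find the minimum asymptotic MSE over **all** priors of rank $k$, with no independence or invariance assumption on the prior. Among estimators constrained to have rank $k$, truncating the true posterior mean is optimal by the classical theorem; see, e.g., [15]. That argument does not apply here, because a posterior mean under a rank-$k$ prior generally has full rank.
- We show that maximal evidence forces minimal MSE, and that a fixed hierarchical prior achieves both. This holds down to the information-theoretic threshold, whereas the empirical Bayes method of [16] starts from outlying eigenvectors. Unlike [16], we make no claim of computational efficiency.
- We prove a three-term decomposition for structured product priors, up to and beyond the onset of overfitting. The overfitting term is the derivative of a Parisi formula. An example shows that the decomposition cannot hold for all powers.

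*Notation.* We write $A\cdot A'=\operatorname{Tr}(A^\top A')$, $\|A\|^2=A\cdot A$ and, for a matrix $m$, $|m|=(m^\top m)^{1/2}$. The Kullback–Leibler divergence between the laws of two random variables is $D(\cdot\|\cdot)$. The letter $z$ denotes an independent standard Gaussian vector. Constants $C$ do not depend on $n$.

## II. Problem Set-up

Let $P$ be a probability law on $[-K,K]$ with mean zero and variance one. We observe
$$
Y=\sqrt{\frac{\lambda}{n}}\,SS^\top+W,\qquad S=[\sqrt{\alpha_1}s_1,\dots,\sqrt{\alpha_r}s_r].
$$
The vectors $s_i\in\mathbb R^n$ have i.i.d. entries of law $P$. The matrix $W$ is an independent GOE matrix, with variance $1$ off the diagonal and $2$ on it.

A **rank-$k$ prior** is any sequence of probability measures $Q_n$ on $\{X\in\mathbb R^{n\times k}:\|X\|^2\le Bn\}$, for some constant $B$. Its posterior is $Z_n^{-1}\mathrm e^{H(X)}Q_n(dX)$, where
$$
H(X)=\frac12\sqrt{\frac\lambda n}\,Y\cdot XX^\top-\frac{\lambda}{4n}\|XX^\top\|^2 .
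$$
We denote posterior averages by $\langle\cdot\rangle$ and set
$$
M=\langle XX^\top\rangle,\qquad \mathrm{MSE}_n=\frac1{n^2}\mathbb E\|SS^\top-M\|^2,\qquad F_n=\frac1n\mathbb E\ln Z_n .
$$
The partition function $Z_n$ is the evidence for the model against pure noise. Maximizing $F_n$ is the same as minimizing the divergence between the true and the assumed law of $Y$.

Two families of priors will appear.

- The **product prior** with powers $\beta_1\ge\dots\ge\beta_k\ge0$ has independent columns $\sqrt{\beta_j}x_j$, with $x_j\sim P^{\otimes n}$.
- A **hierarchical prior** draws a law $\mu$ on the ball $\{x\in\mathbb R^k:\|x\|^2\le B\}$ from a fixed hyperprior $\mathcal H$, then draws the rows of $X$ i.i.d. from $\mu$. We require $\mathcal H$ to charge every nonempty weakly open set. A Dirichlet process whose base measure has full support is an example [17].

## III. Main result

The results involve a few scalar functions. For $s\sim P$, let
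$$
\psi(\gamma)=D(\sqrt\gamma\,s+z\,\|\,z),\qquad \phi(\lambda)=\max_{q\ge0}\Big\{\psi(\lambda q)-\frac{\lambda q^2}{4}\Big\}.
$$
Call $\lambda$ *regular* if the maximizer $q(\lambda)$ is unique. All but countably many $\lambda$ are regular, $q$ is nondecreasing, and $\phi'(\lambda)=q(\lambda)^2/4$ at regular points [6]. The information-theoretic threshold is $\lambda_c=\sup\{\lambda:\phi(\lambda)=0\}\in(0,1]$.

A rank-one model fitted to pure noise gives two more functions:
$$
f(\lambda)=\lim_{n\to\infty}\frac1n\mathbb E\ln\int \exp\Big(\frac12\sqrt{\frac\lambda n}\,x^\top Wx-\frac{\lambda\|x\|^4}{4n}\Big)P^{\otimes n}(dx),\qquad \omega=-4f' .
$$
Lemma 5 shows that they are well defined.

**Assumption 1 (Low rank).** The ranks $r,k$ and the powers $\alpha_1\ge\dots\ge\alpha_r>0$ do not depend on $n$.

**Assumption 2 (Regularity).** Each $\lambda\alpha_i^2$ is regular and different from $\lambda_c$.

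The second assumption excludes countably many $\lambda$ and allows equal powers. Write $q_i=q(\lambda\alpha_i^2)$. We adapt the three ranks of [11], replacing the spectral threshold $1$ by $\lambda_c$.

**Definition 1 (Effective rank).** $d$ is the number of indices $i$ with $\lambda\alpha_i^2>\lambda_c$.

**Definition 2 (Inference rank).** $c=\min\{k,d\}$.

**Definition 3 (Overfitting rank).** For a product prior, $e$ is the largest $j>d$ with $\lambda\beta_j^2>\lambda_c$. If there is none, $e=d$.

**Theorem 1 (Bayesian Eckart–Young theorem).** *Under Assumptions 1 and 2, put*
$$
\mathcal E_k=\sum_{i=1}^r\alpha_i^2-\sum_{i=1}^c\alpha_i^2q_i^2,\qquad \mathcal F_k=\sum_{i=1}^c\phi(\lambda\alpha_i^2).
$$

*(a) Every rank-$k$ prior satisfies $\liminf_n \mathrm{MSE}_n\ge\mathcal E_k$ and $\limsup_n F_n\le\mathcal F_k$.*

*(b) Every rank-$k$ prior with $F_n\to\mathcal F_k$ satisfies $\mathrm{MSE}_n\to\mathcal E_k$.*

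*(c) Both limits are attained by the product prior with powers $(\alpha_1,\dots,\alpha_c,0,\dots,0)$, and by every hierarchical prior with $B\ge K^2\sum_{i\le c}\alpha_i$.*

**Theorem 2 (Overfitting).** *Suppose also that $P$ is symmetric. There is $\delta>0$, depending on $P,\lambda,\alpha$ and $k$, with the following property. For the product prior with $\beta_i=\alpha_i$ for $i\le c$ and $\lambda\beta_j^2<\lambda_c+\delta$ for $j>c$,*
$$
\lim_{n\to\infty}\mathrm{MSE}_n=\underbrace{-\sum_{i=1}^c\alpha_i^2q_i^2}_{\text{inference term}}+\underbrace{\sum_{j=d+1}^{e}\beta_j^2\,\omega(\lambda\beta_j^2)}_{\text{overfitting term}}+\underbrace{\sum_{i=1}^r\alpha_i^2}_{\text{constant term}} .\tag{1}
$$
*Every summand of the overfitting term is strictly positive. If $d=0$, one may take $\delta=\infty$.*

The theorems have the following consequences.

- **A rank that is too small costs exactly $\sum_{k<i\le d}\alpha_i^2q_i^2$ over the Bayes-optimal error.** No change of powers, entry law or dependence between columns recovers any of this loss. Neither does a wrong signal-to-noise ratio: it rescales the prior and multiplies $M$ by a constant, and our proof of the lower bound covers constant multiples of $M$.
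- **A posterior cannot hedge between components.** Take $k=1$ and $r$ detectable components of power one. A posterior spread evenly over them would reduce the MSE by $(2-1/r)q_1^2$. Part (a) shows that no prior gains more than $q_1^2$.
- **A large rank need not overfit.** For every $k\ge d$, the hierarchical prior reaches the Bayes-optimal error. It needs only a bound on the size of the entries.
- **With fixed powers, overfitting starts at $\lambda\beta_j^2=\lambda_c$.** This is the strength at which a true component would become detectable.

**Remark 1.** The Gaussian law is not bounded, but it provides a consistency check. Substituting $q(\lambda)=(1-1/\lambda)_+$ gives the inference term $-\sum_{i\le c}(\alpha_i-1/(\lambda\alpha_i))^2$, which is the formula of [11] at matched parameters.

### A. MSE for binary and sparse signals

For $P$ uniform on $\{\pm1\}$, one has $\lambda_c=1$, and $q(\lambda)$ is the largest solution of $q=\mathbb E\tanh(\lambda q+\sqrt{\lambda q}\,z)$ [2]. Here $\omega(\lambda)$ is the limiting mean squared overlap of the Sherrington–Kirkpatrick model at inverse temperature $\sqrt\lambda$. So (1) is exact in a region where the superfluous columns are in the spin-glass phase.

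For sufficiently sparse Rademacher laws, $\lambda_c<1$ [6]. Overfitting then starts strictly below the spectral threshold.

Some restriction on the superfluous powers is necessary.

**Proposition 1.** *Let $P$ be uniform on $\{\pm1\}$, with $r=1$, $k=4$ and all powers equal to one. Then $\limsup_n\mathrm{MSE}_n\le 13/5+O(\lambda^{-1/2})$ as $\lambda\to\infty$, whereas the right side of (1) is at least $3-O(\lambda^{-1/2})$.*

The proof is in Appendix D. In this example the posterior correlates the columns, which the orthogonality constraint of [11] would forbid.

## IV. Analysis

Multiplying $S$ and $X$ by $\lambda^{1/4}$ multiplies all powers by $\sqrt\lambda$ and the MSE by $\lambda$. We therefore take $\lambda=1$. In Subsections A and B, the rows of $S$ may be i.i.d. copies of **any** bounded random vector $\mathsf s\in\mathbb R^r$.

### A. Mismatched free entropy

The Gaussian field $G(X)=W\cdot XX^\top/(2\sqrt n)$ has covariance $\|X^\top X'\|^2/(2n)$. Set
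$$
N_t(X)=\sqrt t\,G(X)-\frac{t}{4n}\|X^\top X\|^2,
$$
so that $\mathbb E\,\mathrm e^{N_t(X)}=1$. For $t,u\in[3/4,5/4]$, define
$$
F_n(t,u)=\frac1n\mathbb E\ln\int\exp\Big(N_t(X)+\frac u{2n}\|X^\top S\|^2\Big)Q_n(dX).
$$
Then $F_n(1,1)=F_n$. The next lemma is a form of the mismatched I-MMSE relation of [9], [11] that needs only an upper bound away from $(1,1)$.

**Lemma 1.** *Let $\bar F$ be differentiable at $(1,1)$. Suppose that $\limsup_nF_n(t,u)\le\bar F(t,u)$ near $(1,1)$ and that $\liminf_nF_n\ge\bar F(1,1)$. Then*
$$
\mathrm{MSE}_n\to\|\mathbb E\,\mathsf s\mathsf s^\top\|^2-4(\partial_t+\partial_u)\bar F(1,1).
$$

*Proof.* At $(1,1)$, differentiation and Gaussian integration by parts give
$$
\partial_uF_n=\frac{\mathbb E[M\cdot SS^\top]}{2n^2},\qquad \partial_tF_n=-\frac{\mathbb E\|M\|^2}{4n^2}.
$$
Hence $\mathrm{MSE}_n=n^{-2}\mathbb E\|S^\top S\|^2-4(\partial_t+\partial_u)F_n$.

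Since $\|X^\top X\|\le Bn$, the function $F_n(\sigma^2,u)+B^2\sigma^2/4$ is convex in $\sigma$ and in $u$. Each partial derivative at $(1,1)$ lies between the left and right difference quotients. Let $n\to\infty$, and then let the step tend to zero. The hypotheses give $\nabla F_n(1,1)\to\nabla\bar F(1,1)$. ∎

We use three standard facts.

**(G) Gaussian comparison** [18]. Let $g,g'$ be centered Gaussian fields whose covariances satisfy $\mathcal C\ge\mathcal C'-\Lambda$ pointwise, for a constant $\Lambda$. For a finite measure $\nu$,
$$
\mathbb E\ln\int \mathrm e^{g(x)-\mathcal C(x,x)/2}\,d\nu\le\mathbb E\ln\int \mathrm e^{g'(x)-\mathcal C'(x,x)/2}\,d\nu+\frac\Lambda2 .
$$
Indeed, along $\sqrt\rho\,g+\sqrt{1-\rho}\,g'$, with half the variance subtracted, the derivative is $-\frac12\mathbb E\langle(\mathcal C-\mathcal C')(x^1,x^2)\rangle$. Here $x^1,x^2$ are independent Gibbs samples.

**(C) Concentration** [19], [20]. Suppose a function is $O(\sqrt n)$-Lipschitz in $W$, and convex and $O(\sqrt n)$-Lipschitz in $S$ on the convex hull of its support. Then it is sub-Gaussian about its mean, with variance proxy $O(n)$. This applies to $\ln Z_n$ and to the logarithm in (2) below.

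**(E) Entropy inequality** [20]. If $h$ is sub-Gaussian with variance proxy $\sigma^2$ under $\nu$, then $|\mathbb E_\mu h-\mathbb E_\nu h|\le\sqrt{2\sigma^2D(\mu\|\nu)}$.

### B. A replica formula with a rank constraint

For $r\times r$ matrices $R\succeq0$ and $\tau>0$, define
$$
\Psi(R)=D(R^{1/2}\mathsf s+z\,\|\,z),\qquad 
\Phi_k(\tau)=\max_{R\succeq0,\ \operatorname{rank}R\le k}\Big\{\Psi(R)-\frac{\|R\|^2}{4\tau}\Big\}.
$$
The finite-rank theorem of Lelarge and Miolane [6] states that $F_n\to\Phi_r(1)$ when $Q_n$ is the true law of $S$. They omit the diagonal of $Y$, which does not affect the limit.

For an arbitrary prior, we localize the overlap with the signal and apply Guerra's bound [21], following the matched-case strategy of El Alaoui and Krzakala [7]. Choosing the trial overlap by polar decomposition confines the prior to one nonnegative divergence. For $m\in\mathbb R^{k\times r}$, let
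$$
L_n(t,m)=\frac1n\mathbb E\ln\int\exp\big(N_t(X)+m\cdot X^\top S\big)Q_n(dX).\tag{2}
$$
Fix a closed ball $\mathcal B$ containing all possible values of $uX^\top S/n$.

**Lemma 2.** *(i) For a nonempty Borel set $\mathcal A\subset\mathcal B$, the part of the integral defining $F_n(t,u)$ where $uX^\top S/n\in\mathcal A$ is at most*
$$
\exp\Big(n\sup_{m\in\mathcal A}\Big\{L_n(t,m)-\frac{\|m\|^2}{2u}\Big\}+n\varepsilon_n\Big),\qquad\text{with }\mathbb E|\varepsilon_n|\to0 .
$$

*(ii) Write $m=UR$, where $R=|m|$ and $U^\top U$ is the projector onto the range of $R$. Let $\mathsf Z$ be an $n\times r$ standard Gaussian matrix and $X\sim Q_n$. Then*
$$
L_n(t,m)\le\frac{\|m\|^2}{4t}+\Psi(R)-\frac1nD\big(SR^{1/2}+\mathsf Z\,\big\|\,XUR^{1/2}+\mathsf Z\big).\tag{3}
$$

*Proof.* (i) Take an $n^{-1/2}$-net of $\mathcal A$, contained in $\mathcal A$, with $O(n^{kr/2})$ points. Use the identity
$$
\frac u{2n}\|X^\top S\|^2=m\cdot X^\top S-\frac{n\|m\|^2}{2u}+\frac n{2u}\Big\|m-\frac{uX^\top S}n\Big\|^2 .
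$$
For each $X$, the last term is $O(1)$ at some point of the net. Sum over the net. By (C), the largest deviation of the logarithms in (2) from their means has expectation $O(\sqrt{n\ln n})$.

(ii) Let $\Gamma=URU^\top$, so that $\|\Gamma\|=\|m\|$. For $A=X^\top X'/n$,
$$
\frac t2\|A\|^2\ge A\cdot\Gamma-\frac{\|\Gamma\|^2}{2t}.\tag{4}
$$
Put $V=XUR^{1/2}$. The field $V\cdot\mathsf Z$ has covariance $nA\cdot\Gamma$, and $m\cdot X^\top S=V\cdot SR^{1/2}$. Applying (G) conditionally on $S$ gives
$$
L_n(t,m)\le\frac{\|m\|^2}{4t}+\frac1n\mathbb E\ln\int \mathrm e^{V\cdot y-\|V\|^2/2}Q_n(dX),\qquad y=SR^{1/2}+\mathsf Z .
$$
The integral is the density of $V+\mathsf Z$ relative to $\mathsf Z$, evaluated at $y$. Its expected logarithm is $D(y\|\mathsf Z)-D(y\|V+\mathsf Z)$, and $D(y\|\mathsf Z)=n\Psi(R)$. ∎

From now on, $\tau=\tau(t,u)$ is defined by $1/\tau=2/u-1/t$.

**Theorem 3.** *Let the rows of $S$ be i.i.d. copies of a bounded vector $\mathsf s$.*

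*(a) Every rank-$k$ prior satisfies $\limsup_nF_n(t,u)\le\Phi_k(\tau)$.*

*(b) Let the columns of $U_0$ be an orthonormal basis of the range of a maximizer in $\Phi_k(1)$. Let $\mu_0$ be the law of $U_0^\top\mathsf s$, padded with zeros to length $k$. Then $F_n\to\Phi_k(1)$ for $Q_n=\mu_0^{\otimes n}$, and for every hierarchical prior whose ball contains the support of $\mu_0$.*

*(c) If $\Phi_k$ is differentiable at $1$, every rank-$k$ prior with $F_n\to\Phi_k(1)$ satisfies $\mathrm{MSE}_n\to\|\mathbb E\,\mathsf s\mathsf s^\top\|^2-4\Phi_k'(1)$.*

*Proof.* Part (a) follows from Lemma 2 with $\mathcal A=\mathcal B$, since $|m|$ has rank at most $k$.

For (b), note that $\|X^\top S\|\ge\|X^\top SU_0\|$. Replacing $S$ by $SU_0$ therefore decreases $F_n$. The prior $\mu_0^{\otimes n}$ is correct for this new signal, so [6] gives
$$
\liminf_nF_n\ge\max_{R'\succeq0}\Big\{\Psi(U_0R'U_0^\top)-\frac{\|R'\|^2}4\Big\}=\Phi_k(1).
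$$
Appendix A transfers this bound to hierarchical priors.

Part (c) is Lemma 1 with $\bar F=\Phi_k(\tau)$, because $(\partial_t+\partial_u)\tau=1$ at $(1,1)$. ∎

### C. Reduction to scalar channels

We return to independent components. We must show that a prior gains nothing by fitting mixtures of them.

**Lemma 3.** *Let $R=\sum_{a=1}^r\gamma_av_av_a^\top\succeq0$, with $(v_a)$ orthonormal. Then*
$$
\Psi(R)\le\sum_{a,i}v_{ai}^2\,\psi(\alpha_i\gamma_a).
$$

When the nonzero $\gamma_a$ are equal, this follows from the Zamir–Feder inequality [22]. The proof below is in the spirit of the MMSE proof of the entropy power inequality [23].

*Proof.* For $\gamma\ge0$, let $y^\gamma$ consist of the $r$ observations $\sqrt{\min(\gamma_a,\gamma)}\,v_a^\top\mathsf s+z_a$. The I-MMSE formula [24] gives
$$
\Psi(R)=\frac12\sum_a\int_0^{\gamma_a}\mathbb E\big(\mathbb E[v_a^\top\mathsf s\mid y^\gamma]\big)^2\,d\gamma .
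$$
The observation $y^\gamma$ is a degraded version of $\sqrt\gamma\,\mathsf s+z$. The integrand is therefore at most $\mathbb E(v_a^\top\hat{\mathsf s})^2$, where $\hat{\mathsf s}=\mathbb E[\mathsf s\mid\sqrt\gamma\,\mathsf s+z]$. The coordinates of $\hat{\mathsf s}$ are independent and centered, and $\mathbb E\hat{\mathsf s}_i^2=2\frac{d}{d\gamma}\psi(\alpha_i\gamma)$. Integrating proves the claim. ∎

Suppose $\gamma_a=0$ for $a>k'=\min\{k,r\}$. Then
$$
\Psi(R)-\frac{\|R\|^2}{4\tau}\le\sum_{a\le k'}\sum_iv_{ai}^2\Big\{\psi(\alpha_i\gamma_a)-\frac{\gamma_a^2}{4\tau}\Big\}\le\sum_i\Big(\sum_{a\le k'}v_{ai}^2\Big)\phi(\tau\alpha_i^2).\tag{5}
$$
The weights in parentheses lie in $[0,1]$ and sum to $k'$. Since $\phi$ is nondecreasing and $\Psi$ is additive on diagonal matrices,
$$
\Phi_k(\tau)=\sum_{i\le k'}\phi(\tau\alpha_i^2).\tag{6}
$$
At $\tau=1$, a maximizer is $\operatorname{diag}(\alpha_1q_1,\dots,\alpha_cq_c,0,\dots,0)$, and $4\Phi_k'(1)=\sum_{i\le c}\alpha_i^2q_i^2$. Theorem 3 now gives every assertion of Theorem 1 except the lower bound on the MSE.

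We will also need uniqueness when $k=r$ and $\tau=1$. Equality in (5) forces $\gamma_a=\alpha_iq_i$ whenever $v_{ai}\ne0$. The only maximizer is therefore
$$
R_*=\operatorname{diag}(\alpha_1q_1,\dots,\alpha_rq_r).\tag{7}
$$

### D. Lower bound on the mismatched MSE

Although $M$ may have full rank, it asymptotically sees at most $k$ directions of the signal.

**Lemma 4.** *Let $T(X)=S^\top XX^\top S/n^2$. For every rank-$k$ prior, $\mathbb E\langle\|T-\langle T\rangle\|^2\rangle\le Cn^{-1/2}$.*

*Proof.* Let $\Theta$ be a symmetric $r\times r$ matrix of norm one, and put $A=S\Theta S^\top$. Given $S$, the covariance of $W\cdot A$ with $G(X)$ is $n^{3/2}\,\Theta\cdot T(X)$. Gaussian integration by parts yields
$$
\mathbb E\big[(W\cdot A)\,\langle\Theta\cdot T\rangle\big]=n^{3/2}\,\mathbb E\big\langle(\Theta\cdot T-\langle\Theta\cdot T\rangle)^2\big\rangle .
$$
The left side is $O(n)$, because $T$ is bounded and $\|A\|\le Cn$. Sum over an orthonormal basis of matrices $\Theta$. ∎

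*Proof of the MSE bound in Theorem 1(a).* Put $\mathcal G=\sum_{i\le c}\alpha_i^2q_i^2$. This is the sum of the $k'$ largest squared eigenvalues of $R_*$.

*Step 1: the true posterior.* Let $S'$ be a conditionally independent copy of $S$ given $Y$. Apply Lemma 2 to the true prior, with $t=u=1$ and $\mathcal A=\{m\in\mathcal B:\||m|-R_*\|\ge\epsilon\}$. By uniqueness in (7), the supremum over $\mathcal A$ is bounded by a constant strictly below $\Phi_r(1)$. For this prior, $n^{-1}\ln Z_n\to\Phi_r(1)$ in probability, by [6] and (C). Thus $|S'^\top S/n|\to R_*$ in probability. With $\sigma_i$ denoting singular values in decreasing order, the variable
$$
\eta_n=\mathbb E\Big[\Big(\sum_{i\le k'}\sigma_i(S'^\top S/n)^2-\mathcal G\Big)_+\,\Big|\,Y\Big]
$$
therefore satisfies $\mathbb E\eta_n\to0$.

*Step 2: choosing $k'$ directions.* Now consider an arbitrary rank-$k$ prior, and let $\bar T=\langle T\rangle=S^\top MS/n^2$. Each $T(X)$ has rank at most $k'$. By Lemma 4, the eigenvalues of $\bar T$ beyond the first $k'$ tend to zero in mean.

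Take an $\epsilon$-net $\Pi_1,\dots,\Pi_N$ of the rank-$k'$ orthogonal projectors on $\mathbb R^r$. Let $J=J(S,Y)$ be the first index maximizing $\Pi_j\cdot\bar T$. Then
$$
\mathbb E\operatorname{Tr}\bar T\le\mathbb E[\Pi_J\cdot\bar T]+C\epsilon+o(1).
$$

*Step 3: bounding the correlation.* Define $A_j=\mathbb E[\mathbf 1_{J=j}S\Pi_jS^\top\mid Y]$ and $p_j=\mathbb P(J=j\mid Y)$. With $J'=J(S',Y)$,
$$
\|A_j\|^2=\mathbb E\big[\mathbf 1_{J=j}\mathbf 1_{J'=j}\|\Pi_jS'^\top S\,\Pi_j\|^2\,\big|\,Y\big]\le n^2(p_j^2\mathcal G+\eta_n).
$$
Here we used $\|\Pi A\Pi\|^2\le\sum_{i\le k'}\sigma_i(A)^2$ for a rank-$k'$ projector $\Pi$. Since $M$ is a function of $Y$ and $\|M\|\le Bn$,
$$
\mathbb E[\Pi_J\cdot\bar T]=\frac1{n^2}\sum_j\mathbb E[M\cdot A_j]\le\sqrt{\mathcal G}\,\frac{\mathbb E\|M\|}n+BN\sqrt{\mathbb E\eta_n}.
$$
As $\epsilon$ is arbitrary and $\operatorname{Tr}\bar T=M\cdot SS^\top/n^2$, we obtain
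$$
\mathrm{MSE}_n\ge\sum_i\alpha_i^2-2\sqrt{\mathcal G}\,\frac{\mathbb E\|M\|}{n}+\frac{\mathbb E\|M\|^2}{n^2}-o(1)\ge\mathcal E_k-o(1).\qquad∎
$$

### E. Superfluous components

For $k\le d$, Theorem 2 is contained in Theorem 1. Let $k>d$ and write $X=[v,w]$, where $w$ holds the $l=k-d$ superfluous columns. Set
$$
f_n^\beta(t)=\frac1n\mathbb E\ln\int \mathrm e^{N_t(w)}Q_n(dw).
$$

**Lemma 5.** *(i) The limit $f$ exists and is differentiable on $(0,\infty)$. It vanishes on $[0,\lambda_c]$, and $f'<0$ on $(\lambda_c,\infty)$.*

*(ii) If $P$ is symmetric, then $f_n^\beta(t)\to\sum_{j>d}f(t\beta_j^2)$ for all powers.*

**Lemma 6.** *Let $P$ be symmetric and $r=d\ge1$. There are $\delta>0$ and a neighborhood of $(1,1)$ on which the priors of Theorem 2 satisfy*
$$
\limsup_nF_n(t,u)\le\Phi_d(\tau)+\sum_{j>d}f(t\beta_j^2).\tag{8}
$$

The proofs are in Appendices B and C.

*Proof of Theorem 2.* We first delete the undetectable columns $S_{>d}$ of the signal. In $F_n(t,u)$, their only effect is to replace $W$ by $W'=W+u(tn)^{-1/2}S_{>d}S_{>d}^\top$. By [6] and (6),
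$$
\frac1nD(W'\|W)\to\sum_{i>d}\phi(u^2\alpha_i^2/t),
$$
which vanishes near $(1,1)$ by Assumption 2. Applying (E) conditionally on the other columns shows that the deletion changes $F_n(t,u)$ by $o(1)$. If $d=0$, Lemmas 1 and 5 finish the proof.

Otherwise, consider the reduced model with $r=d$. Displaying the dependence of $H$ on the data, we have
$$
H([v,w];Y)=H(v;Y)+H(w;Y-vv^\top/\sqrt n).
$$
When $v$ is drawn from the true posterior, $(v,Y)$ has the law of $(S,Y)$. Hence $Y-vv^\top/\sqrt n$ is a GOE matrix. Jensen's inequality over that posterior gives
$$
F_n\ge\Phi_d(1)+f_n^\beta(1)-o(1).
$$
By Lemma 5(ii), this matches (8) at $(1,1)$. Lemma 1, applied to the original model with $\bar F$ equal to the right side of (8), gives (1). Positivity follows from Lemma 5(i). ∎

### F. Generalization to components with different laws

Lemma 3 uses only independence and centering. If component $i$ has its own law, with scalar function $\phi_i$, then (5) shows that the maximal rank-$k$ evidence is the sum of the $k$ largest values of $\phi_i(\lambda\alpha_i^2)$. Evidence thus orders components by detectability, and a weak sparse component can displace a stronger dense one. For dependent components, Theorem 3 shows that some orthogonal projection of the true row law maximizes the evidence.

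## V. Conclusion and further work

For independent structured components with a common law, truncation is the best rank-$k$ Bayesian model in both evidence and MSE. A hierarchical prior matches it without knowing the signal law. Superfluous components of fixed power cost nothing below $\lambda_c$, and in a window above it each costs what it would on pure noise.

The window in Theorem 2 is not explicit, and we do not determine the MSE beyond it. Proposition 1 shows that a further transition can occur, after which columns share the signal. Locating that transition remains open. Other natural directions are growing ranks, rectangular matrices and tensors.

## Appendix A. Evidence of hierarchical priors

As in the proof of Theorem 3(b), replace the signal by $SU_0$. Let $Z_\mu$ be the partition function of $\mu^{\otimes n}$.

Draw $X$ from the posterior of $\mu_0^{\otimes n}$. This is the true posterior, so unconditionally the rows of $X$ are i.i.d. with law $\mu_0$. Obtain $X'$ by passing the rows independently through an optimal quadratic coupling from $\mu_0$ to $\mu$. Then $\mathbb E\|X-X'\|^2=n\mathcal W_2(\mu_0,\mu)^2$, where $\mathcal W_2$ is the Wasserstein distance. Moreover,
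$$
\frac{Z_\mu}{Z_{\mu_0}}=\mathbb E\big[\mathrm e^{H(X')-H(X)}\mid Y\big],\qquad |H(X')-H(X)|\le C(\sqrt n+\|W\|_{\rm op})\|X'-X\| .
$$
Since $\mathbb E\|W\|_{\rm op}^2=O(n)$, the Jensen and Cauchy–Schwarz inequalities give
$$
\mathbb E\ln Z_\mu\ge\mathbb E\ln Z_{\mu_0}-Cn\,\mathcal W_2(\mu_0,\mu).
$$

The set $\mathcal O=\{\mu:\mathcal W_2(\mu_0,\mu)<\epsilon\}$ is weakly open because the ball is compact. Hence $\mathcal H(\mathcal O)>0$. Restricting the mixture to $\mathcal O$ and using Jensen's inequality again,
$$
F_n\ge\frac1n\ln\mathcal H(\mathcal O)+\frac1n\mathbb E\ln Z_{\mu_0}-C\epsilon .
$$
Let $n\to\infty$ and then $\epsilon\to0$. ∎

## Appendix B. Fitting pure noise

*Proof of Lemma 5(i).* We use the Parisi formula with self-overlap correction [25], for scalar spins and covariance function $\xi(a)=\lambda a^2/2$. After the path is multiplied by $\lambda$, it states that $f$ exists and that
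$$
f(\lambda)=\inf_\zeta\Big\{\mathcal P_0(\zeta)+\frac1{4\lambda}\int_0^1\zeta(x)^2\,dx\Big\}.
$$
The infimum is over nonnegative, nondecreasing, left-continuous paths, and the functional $\mathcal P_0$ does not depend on $\lambda$.

Thus $f$ is concave as a function of $1/\lambda$. As in Lemma 1, $f(\sigma^2)+K^4\sigma^2/4$ is convex in $\sigma$. These two properties order the one-sided derivatives of $f$ in opposite ways, so $f$ is differentiable.

For the correct rank-one model of power one, we have $\phi(\lambda)=\lim n^{-1}D(Y\|W)$ and $f(\lambda)=-\lim n^{-1}D(W\|Y)$. By (C), $\ln Z_n$ is sub-Gaussian under both laws. Using (E) in both directions gives
$$
\phi+|f|\le C\sqrt{\min\{\phi,|f|\}}.
$$
So $f(\lambda)=0$ exactly when $\lambda\le\lambda_c$. For $\lambda>\lambda_c$ we have $f(\lambda)<0=f(\lambda_c)$, and concavity in $1/\lambda$ forces $f'(\lambda)<0$. ∎

*Proof of Lemma 5(ii).* Give column $w_j$ its own noise $W_j=\sqrt\rho\,W+\sqrt{1-\rho}\,W_j'$, with independent GOE matrices $W_j'$. Let $N^j$ denote $N_t(w_j)$ computed with $W_j$, and put $o_{jj'}=w_j^\top w_{j'}/n$. Define
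$$
h_n(\rho)=\frac1n\mathbb E\ln\int\exp\Big(\sum_jN^j-\frac{t\rho n}4\sum_{j\ne j'}o_{jj'}^2\Big)Q_n(dw).
$$
The exponent is a Gaussian field minus half its variance. Its covariance increases with $\rho$ at a rate between $0$ and $Cn$. By (G), $h_n$ is nonincreasing and $C$-Lipschitz. Also $h_n(1)=f_n^\beta(t)$ and $h_n(0)\to\sum_jf(t\beta_j^2)$.

Let $\langle\cdot\rangle_\rho$ be the product of the one-column Gibbs measures with Hamiltonians $N^j$. Jensen's inequality gives
$$
h_n(\rho)\ge h_n(0)-\frac{t\rho}4\sum_{j\ne j'}\mathbb E\langle o_{jj'}^2\rangle_\rho .
$$
It therefore suffices to prove that $\mathbb E\langle o_{jj'}^2\rangle_\rho\to0$ for every $\rho<1$. We follow Chatterjee's proof of disorder chaos [26].

Expand $\langle w_jw_j^\top\rangle_\rho/n$ in Hermite polynomials of $W_j$. By Cauchy–Schwarz, it is enough to treat two columns of equal power. In that case
$$
\mathbb E\langle o^2\rangle_\rho=\sum_{p\ge0}a_{n,p}\rho^p,\qquad a_{n,p}\ge0,\qquad \sum_pa_{n,p}\le C.
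$$
If this tends to zero at one $\rho_0>0$, every coefficient does. It then tends to zero for all $\rho<1$.

Apply (G) to the two columns, comparing $\rho_0$ with $0$, with the base measure weighted by $\mathrm e^{t\rho_0no^2}$. Subtract the two one-column expected log partition functions, and use Jensen's inequality on both sides:
$$
\frac{t\rho_0n}2\,\mathbb E\langle o^2\rangle_{\rho_0}\le\mathbb E\ln\big\langle \mathrm e^{t\rho_0no^2/2}\big\rangle_{\rho_0}\le\ln\mathbb E\big\langle \mathrm e^{t\rho_0no^2}\big\rangle_0 .
$$
Under $\mathbb E\langle\cdot\rangle_0$ the two columns are independent. Each is invariant under coordinate sign changes, because $P$ is symmetric. By Hoeffding's inequality, $\sqrt n\,o$ is sub-Gaussian with bounded variance proxy. The right side is therefore bounded for small $\rho_0$, and $\mathbb E\langle o^2\rangle_{\rho_0}=O(1/n)$. ∎

## Appendix C. Decoupling of the superfluous components

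*Proof of Lemma 6.* Fix $\beta_0\in(\sqrt{\lambda_c},\alpha_d)$ and take $\delta\le\beta_0^2-\lambda_c$. All constants below are uniform over superfluous powers in $[0,\beta_0]$. By Lemmas 2(i) and 5(ii), it suffices to show that, for large $n$ and all $m\in\mathcal B$,
$$
L_n(t,m)-\frac{\|m\|^2}{2u}\le\Phi_d(\tau)+f_n^\beta(t).\tag{9}
$$
Split $m$ into its upper block $a\in\mathbb R^{d\times d}$ and lower block $b\in\mathbb R^{l\times d}$. Put $\Delta=|f_n^\beta(t)|$. By Lemma 5,
$$
\lim_n\Delta\le l\,\big|f\big(t(\lambda_c+\delta)\big)\big|,
$$
which tends to zero as $\delta\to0$ and $t\to1$.

*Step 1: reduction to a neighborhood.* Let
$$
\mathcal M=\{OR_*:\ O\text{ is orthogonal and }O^\top\mathsf s\text{ has the law of }\mathsf s\}.
$$
This is a compact set of invertible matrices. Let $\mathsf x$ be a row of the prior and $\Gamma_m=(mm^\top)^{1/2}$. For a product prior, the last two terms of (3) sum to
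$$
\Xi(m,\beta)=\mathbb E\ln\mathbb E_{\mathsf x}\exp\big(\mathsf x^\top m\mathsf s+\mathsf x^\top\Gamma_m^{1/2}z-\tfrac12\mathsf x^\top\Gamma_m\mathsf x\big).
$$
This function is continuous, and $\Xi-\|m\|^2/4\le\Phi_d(1)$.

Suppose equality holds. Then $|m|=R_*$ by (7), and the divergence in (3) vanishes. Gaussian convolution is injective, so $U^\top\mathsf x$ has the law of $\mathsf s$. Taking second moments gives
$$
\sum_j(UU^\top)_{jj}\,\beta_j=\sum_{i\le d}\alpha_i .
$$
The weights $(UU^\top)_{jj}$ lie in $[0,1]$ and sum to $d$. Since $\beta_j<\alpha_d$ for $j>d$, they vanish for $j>d$. Hence $b=0$ and $a\in\mathcal M$.

By compactness, outside any open neighborhood $\mathcal N$ of $\mathcal M\times\{0\}$, the function $\Xi-\|m\|^2/4$ stays a fixed distance below $\Phi_d(1)$. So (9) holds outside $\mathcal N$ once $\Delta$, $|t-1|$ and $|u-1|$ are small enough. It remains to find one $\mathcal N$ on which (9) holds.

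*Step 2: a partial interpolation.* Let $a$ be near $\mathcal M$, and let $\kappa\in(0,1)$ and $\eta\in(0,1/4]$. Define
$$
\Gamma=(aa^\top)^{1/2},\qquad\theta=(1-\kappa)\,ba^{-1},\qquad\Omega=\theta\Gamma\theta^\top=(1-\kappa)^2\,b|a|^{-1}b^\top .
$$
Then $\|\Gamma\|=\|a\|$, $\|\theta\Gamma\|=(1-\kappa)\|b\|$ and $\|\Omega\|\le C\|b\|^2$. We compare $\sqrt t\,G(X)$ with the field
$$
(v+w\theta)\Gamma^{1/2}\cdot\mathsf Z+\sqrt{t-\eta}\,G(w),
$$
which retains almost all of the spin-glass interaction of $w$.

Split $A=X^\top X'/n$ into four blocks. Apply (4) to $A_{vv}$, $A_{wv}$ and $A_{vw}$, with the matrices $\Gamma$, $\theta\Gamma$ and $\Gamma\theta^\top$. For the fourth block, use
$$
\frac t2\|A_{ww}\|^2\ge\frac{t-\eta}2\|A_{ww}\|^2+A_{ww}\cdot\Omega-\frac{\|\Omega\|^2}{2\eta}.
$$
By (G), the replacement costs at most
$$
\frac{\|a\|^2}{4t}+\frac{(1-\kappa)^2\|b\|^2}{2t}+\frac{\|\Omega\|^2}{4\eta}.
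$$

The new exponent is $N_{t-\eta}(w)$ plus a sum over rows. Put $y=a\mathsf s+\Gamma^{1/2}z$ and $h=b^\top\mathsf w$. A row $(\mathsf v,\mathsf w)$ contributes
$$
\Big(\mathsf v^\top y-\tfrac12\mathsf v^\top\Gamma\mathsf v\Big)+h^\top\xi-\frac{(1-\kappa)^2}2h^\top|a|^{-1}h,\qquad \xi=\kappa\,\mathsf s+(1-\kappa)a^{-1}(y-\Gamma\mathsf v).
$$
Let $\langle\cdot\rangle_a$ be the law of $\mathsf v$ tilted by the first bracket. By the computation in Lemma 2(ii), its expected log normalizer is at most $\Psi(|a|)$.

Factor out these normalizers. Then apply Jensen's inequality to the independent pairs $(\mathsf s,z)$ of all rows, keeping $W$ fixed. With
$$
\Lambda_a(h)=\ln\mathbb E\langle \mathrm e^{h^\top\xi}\rangle_a-\frac{(1-\kappa)^2}2h^\top|a|^{-1}h ,
$$
we obtain
$$
\begin{aligned}
L_n(t,m)\le{}&\Psi(|a|)+\frac{\|a\|^2}{4t}+\frac{(1-\kappa)^2\|b\|^2}{2t}+\frac{\|\Omega\|^2}{4\eta}\\
&+\frac1n\mathbb E\ln\int\exp\Big(N_{t-\eta}(w)+\sum_{p=1}^n\Lambda_a(b^\top\mathsf w_p)\Big)Q_n(dw).
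\end{aligned}\tag{10}
$$
If $b=0$, letting $\eta\to0$ gives (9). Assume from now on that $b\ne0$.

*Step 3: a strict quadratic gain.* We have $\Lambda_a(0)=0$, and $\Lambda_a$ is even because $P$ is symmetric. Its Hessian in $h$ is continuous in $(a,h)$.

Take $a=OR_*\in\mathcal M$. Then $y'=O^\top y=R_*\mathsf s+R_*^{1/2}O^\top z$, and $\mathsf s'=O^\top\mathsf v$ is a sample from the true posterior of $\mathsf s$ given $y'$. In these variables,
$$
\xi=\kappa\,\mathsf s+(1-\kappa)(R_*^{-1}y'-\mathsf s').
$$
Since $(\mathsf s',y')$ has the law of $(\mathsf s,y')$, the vector $R_*^{-1}y'-\mathsf s'$ has covariance $R_*^{-1}$. Its cross-covariance with $\mathsf s$ is $\operatorname{diag}(\mathbb EV_i)$, where $V_i=\operatorname{Var}(\mathsf s_i\mid y_i')$. Therefore
$$
\nabla^2\Lambda_a(0)=\kappa^2\operatorname{diag}(\alpha_i)+2\kappa(1-\kappa)\operatorname{diag}(\mathbb EV_i).
$$

We claim that $\mathbb EV_i<1$. The point $\alpha_iq_i>0$ maximizes $\psi(\alpha_i\gamma)-\gamma^2/4$. The second derivative there is $(\mathbb EV_i^2-1)/2$ by [27], so $\mathbb EV_i^2\le1$. Also, $V_i$ is positive and is the derivative in $y_i'$ of the bounded posterior mean. It is therefore not constant, and $(\mathbb EV_i)^2<\mathbb EV_i^2\le1$.

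Put $\vartheta=1-\max_i\mathbb EV_i>0$ and $\varrho=\kappa^2\alpha_1+\kappa(1-\vartheta)$. Then $\nabla^2\Lambda_a(0)\prec2\varrho I$ on $\mathcal M$, so
$$
\Lambda_a(h)\le\varrho\|h\|^2\tag{11}
$$
for $a$ near $\mathcal M$ and $h$ near zero. Fix $\kappa$ so small that
$$
c_0:=\frac12-\frac{(1-\kappa)^2}2-\varrho=\kappa\vartheta-\kappa^2\Big(\alpha_1+\frac12\Big)>0 .\tag{12}
$$

*Step 4: the response of the spin glass.* Under the prior, $\mathcal T=\|wb\|^2/\|b\|^2$ is a sum of $n$ bounded i.i.d. terms. Their mean is at most $\max_{j>d}\beta_j\le1+\delta$, where we used $\lambda_c\le1$. Consider the convex function
$$
x\longmapsto\frac1n\mathbb E\ln\int \mathrm e^{N_{t-\eta}(w)+x\mathcal T}Q_n(dw).
$$
At $x=0$ it equals $f_n^\beta(t-\eta)$. This value lies in $[-\Delta,0]$, because $f_n^\beta$ is nonincreasing by (G) and vanishes at zero. At $x=\nu>0$ the function is at most $\nu(1+\delta+C\nu)$, by Jensen's inequality in $W$ and Hoeffding's lemma. For $0\le x\le\nu$, it is therefore at most
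$$
f_n^\beta(t-\eta)+x\,(1+\delta+C\nu+\Delta/\nu).\tag{13}
$$

Next, $\chi(\sigma)=f_n^\beta(\sigma^2)$ satisfies $\chi\le0$ and $\chi''\ge-B^2/2$ on $\mathbb R$. Thus $0\ge\chi(\sigma)+x\chi'(\sigma)-B^2x^2/4$ for every real $x$, which gives $|\chi'|\le B\sqrt{|\chi|}$. Since $t-\eta\ge1/2$,
$$
f_n^\beta(t-\eta)\le f_n^\beta(t)+C\eta\sqrt\Delta .\tag{14}
$$

*Step 5: conclusion.* Take $\eta=\|b\|^2/\nu$ and $x=\varrho\|b\|^2$. The rows of $w$ are bounded, so (11) applies when $b$ is small. Provided $\eta\le1/4$ and $x\le\nu$, combining (10)–(14) gives
$$
L_n(t,m)-\frac{\|m\|^2}{2u}\le\Psi(|a|)-\frac{\|a\|^2}{4\tau}+f_n^\beta(t)+\|b\|^2(-c_0+C\mathcal R),
$$
where
$$
\mathcal R=\nu+\delta+|t-1|+|u-1|+\frac{\Delta+\sqrt\Delta}\nu .
$$
The constant $C$ does not depend on $\nu$ or $\delta$.

First choose $\nu$ with $C\nu<c_0/2$. Next choose $\mathcal N$ so small that (11), $\eta\le1/4$ and $x\le\nu$ hold on it. Finally choose $\delta$ and the neighborhood of $(1,1)$ so small that, for large $n$, we have $C\mathcal R<c_0$ and Step 1 applies. Since $\Psi(|a|)-\|a\|^2/(4\tau)\le\Phi_d(\tau)$, inequality (9) holds on all of $\mathcal B$. ∎

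## Appendix D. Failure of additivity for strong superfluous components

*Proof of Proposition 1.* We restore $\lambda$. Let $s$ be the signal and $\ell(X)=\|XX^\top-ss^\top\|^2/n^2$. Then
$$
H(X)=\frac{\lambda n}4\big(1-\ell(X)\big)+\sqrt\lambda\,G(X),\qquad |G(X)|\le2\sqrt n\,\|W\|_{\rm op}.
$$
Divide the coordinates into five nearly equal blocks. For $j\le4$, let column $j$ of $X_0$ be $s$ with its signs reversed on block $j$. Up to $o(1)$, each column has overlap $3/5$ with $s$ and $1/5$ with every other column. Hence
$$
\ell(X_0)\to4+\frac{12}{25}-\frac{72}{25}+1=\frac{13}5 .
$$
We have $\langle H\rangle\ge\ln Z_n\ge H(X_0)-4n\ln2$. Together with Jensen's inequality, this gives
$$
\limsup_n\mathrm{MSE}_n\le\limsup_n\mathbb E\langle\ell\rangle\le\frac{13}5+O(\lambda^{-1/2}).
$$

For binary spins, $f(\lambda)+\lambda/4$ is $1$-Lipschitz in $\sqrt\lambda$, because $\mathbb E\|W\|_{\rm op}/\sqrt n\to2$. So $\omega(\lambda)\ge1-2/\sqrt\lambda$. The right side of (1) equals $1-q(\lambda)^2+3\omega(\lambda)$, which is at least $3-6/\sqrt\lambda$. ∎
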